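\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round, comma]{natbib}
\usepackage{hyperref}
\usepackage{times}

\def\moo{\{-1, 1\}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eye{\mathbb{I}}
\def\eps{\epsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Distribution-Independent Learning of Massart Halfspaces\\ to Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of learning a halfspace over $\moo^n$, under an arbitrary
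distribution, in the presence of \emph{Massart noise}. Here the label of each
point $x$ is flipped with an unknown probability $\eta(x) \leq \eta < 1/2$.
Polynomial-time algorithms achieve error $\eta + \eps$, which may be far larger
than the error $\opt$ of the target. The cost of achieving $\opt + \eps$ has
remained open: for general inverse polynomial $\eps$, the known lower bounds
were quasi-polynomial, and no algorithm running in time $2^{n^{1 - \Omega(1)}}$
was known.

We show that the \emph{one-sided polynomial approximations} used by Kanade and
Thaler for reliable learning also suffice for optimal learning under Massart
noise. Some halfspaces have no such approximation of sublinear degree, but we
prove that every halfspace has \emph{local} ones of degree $\tilde{O}(\sqrt{n})$,
on regions that can be located from unlabeled data. For every constant $\eta$,
this gives a proper learning algorithm with error $\opt + \eps$ and running time
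$2^{\tilde{O}(\sqrt{n \log(1/\eps)})} \poly(1/\eps)$. We prove a matching
statistical query lower bound, up to logarithmic factors in the exponent, for
all $2^{-n} \leq \eps \leq n^{-1/3}$. Our algorithm also tolerates Tsybakov
noise, in time $2^{\tilde{O}(n^{3/4})}$ for inverse polynomial $\eps$.
\end{abstract}
\newpage

\section{Introduction}
\label{sec:intro}

The labels in a data set are seldom equally trustworthy. A person transcribing
digits almost never errs on a clean image, but errs often on a smudged one. A
chemical assay may be accurate for most specimens and erratic for a few. In such
cases each label is more likely right than wrong, but the error rate varies from
one input to the next in a way that the learner does not know. This is known as
\emph{Massart noise}~\citep{Sloan:1988, MN:2006}: the label of $x$ is flipped
with probability $\eta(x)$, and the only assumption is that $\eta(x) \leq \eta$
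for some $\eta < 1/2$.

Statistically, such noise is harmless. If the target is a halfspace in $n$
dimensions, polynomially many examples determine a hypothesis of error $\opt +
\eps$, where $\opt = \E[\eta(x)]$ is the error of the target itself. The
difficulty is computational. \citet{DGT:2019} gave a polynomial-time algorithm
with error $\eta + \eps$ under arbitrary distributions, and asked whether $\opt
+ \eps$ can be achieved. The two guarantees differ greatly when most of the data
is clean.

It is now known that polynomial time does not suffice, either for statistical
query algorithms~\citep{CKMY:2020, DK:2022, NT:2022} or under cryptographic
assumptions~\citep{DKMR:2022}. These results do not say how much time
\emph{does} suffice. For inverse polynomial $\eps$ the lower bounds they state
are at most quasi-polynomial, and \citet{DKMR:2022} point out that their
reduction leaves room for subexponential, or even quasi-polynomial, algorithms
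with better error. To our knowledge, no algorithm was known to achieve error
$\opt + 1/n$ in time $2^{n^{1 - \Omega(1)}}$, even over the Boolean cube.

\subsection{Our Contributions}

We close this gap for halfspaces over $\moo^n$, up to logarithmic factors in the
exponent.

Our starting point is the work of \citet{KT:2014} on reliable learning. They use
\emph{one-sided} approximations, which are accurate where a function is false,
but may be arbitrarily large where it is true. This freedom reduces the degree
needed for majority from linear to about $\sqrt{n}$. Under Massart noise, the
same freedom is harmless. Labels are positive on average at \emph{every} point
where the target is true, so putting enormous weight on such points can only
increase a correlation with the label. Consequently, if a hypothesis misses part
of the positive region, then the square of a one-sided approximation exposes the
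mistake.

This does not yet handle all halfspaces. As Kanade and Thaler deduce from a
theorem of \citet{Sherstov:2013}, some halfspaces have one-sided approximate
degree $\Omega(n)$. Our main technical result gets around this obstacle by
letting the approximation depend on the distribution. We guess about $\sqrt{n}$
positive points, and show that some of them add up to a vector lying deep inside
the distribution. From this vector we compute a region and a change of
coordinates in which an $\Omega(1/n)$ fraction of the points are positive with
margin $\Omega(1/n)$. Nothing is promised about the margin of the negative
points, and a one-sided approximation needs no such promise.

Our results are as follows. The algorithms work under every distribution on the
cube.
\begin{itemize}
\item Any class with positive and negative one-sided $\eps$-approximations of
degree $d$ and weight $W$ can be learned to error $\opt + 2\eps$ in time
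$\poly(n^d, W, 1/\eps)$, even if $\eta(x)$ may equal $1/2$
(Theorem~\ref{thm:global}).
\item For every constant $\eta < 1/2$, arbitrary halfspaces can be
\emph{properly} learned under Massart noise to error $\opt + \eps$ in time
$2^{\tilde{O}(\sqrt{n \log(1/\eps)})} \poly(1/\eps)$. The same bound holds when
$1 - 2\eta$ is inverse polynomial (Corollary~\ref{cor:massart}).
\item For every constant $\eta > 0$ and all $2^{-n} \leq \eps \leq n^{-1/3}$,
statistical query algorithms for this task have complexity
$2^{\tilde{\Omega}(\sqrt{n \log(1/\eps)})}$, even if they know the distribution
of the points (Theorem~\ref{thm:lower}). Our algorithm accesses labels only
through statistical queries, so the two bounds match.
\item Arbitrary halfspaces can be properly learned under Tsybakov noise to error
$\opt + 1/\poly(n)$ in time $2^{\tilde{O}(n^{3/4})}$
(Corollary~\ref{cor:tsybakov}).
\end{itemize}

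\subsection{Related Work}
\label{sec:related}

When $\eta(x)$ is the same for all $x$, halfspaces can be learned to optimal
error in polynomial time~\citep{BFKV:1998}. For Massart noise, the $\eta + \eps$
guarantee of \citet{DGT:2019} was made proper by \citet{CKMY:2020}, and
\citet{DKT:2021} removed the dependence of the sample size on the bit length of
the examples. \citet{CKMY:2020} also proved a statistical query lower bound of
the form $(n/k)^{\Omega(k)}$, with $k = \Theta(\log(1/\eps))$, for error $\opt +
\eps$. \citet{DK:2022} and \citet{NT:2022} proved superpolynomial lower bounds
for the easier task of achieving error well below $\eta$. Our lower bound is
much larger, but does not apply to that easier task. Like theirs, it superposes
periodic patterns with different periods. The use of degree-two monomials to
obtain an exponent of $\sqrt{n}$ goes back to \citet{KS:2007}.

Any agnostic learning algorithm tolerates Massart noise, and subexponential-time
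agnostic algorithms for compositions of halfspaces have recently
appeared~\citep{Comp:2027}. There is a barrier to this route at the accuracies
that concern us. A majority of an odd number of variables has correlation
$\Omega(n^{-1/2})$, in absolute value, with their parity. Hence agnostically
learning halfspaces with $\eps = o(n^{-1/2})$ is as hard as learning noisy
parities~\citep{KKMS:2008}. This takes $2^{\Omega(n)}$ statistical
queries~\citep{BFJKMR:1994}, and the fastest known algorithm takes time
$2^{O(n/\log n)}$~\citep{BKW:2003}. Our results therefore separate the Massart
and agnostic problems in the statistical query model.

For noiseless labels, \citet{APS:2026} learn functions of a constant number of
halfspaces in time $2^{\tilde{O}(\sqrt{n})}$. They use a Forster transform to
find a small region on which one halfspace is nearly constant, without control
over which constant it is. We need a region on a prescribed side.
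\citet{PV:2026} find such regions for polyhedra with a margin, by guessing about
$\sqrt{n}$ points that violate the same facet. We take the idea of such a guess
from them. Their algorithm also uses a large, correctly labeled sample from the
other side, which is not available under Massart noise.

Several of our other ingredients have precedents. The Chebyshev construction is
the one used by \citet{KT:2014} for low-weight halfspaces, and by
\citet{KS:2008} for halfspaces with a margin. \citet{DKTZ:2020} used squared
Chebyshev polynomials to certify that a halfspace is suboptimal under Tsybakov
noise, for well-behaved distributions such as log-concave ones. Our certificates
are of the same kind. We combine them by a standard potential argument, as in
\citet{Feldman:2010} and \citet{HKRR:2018}. The inner loop of our rescaling
procedure is the approachability strategy of \citet{Blackwell:1956}. Its outer
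loop uses the multi-rank update of \citet{HR:2017} and \citet{DVZ:2020}, which
descends from the rescaled perceptron of \citet{DV:2008}. Finally,
Lemma~\ref{lem:deep} is in the spirit of the sunflower argument for subset sums
of \citet{ES:1992}.

\subsubsection*{Organization}

Section~\ref{sec:setting} defines the noise models and collects standard facts.
Section~\ref{sec:learning} shows how one-sided approximations lead to learning
with optimal error. Section~\ref{sec:local} constructs local one-sided
approximations for arbitrary halfspaces, and Section~\ref{sec:tradeoff} uses
them to handle Massart and Tsybakov noise. Section~\ref{sec:lower} proves the
lower bound, and Section~\ref{sec:discussion} lists some questions that remain.

\section{Preliminaries and Definitions}
\label{sec:setting}

Let $n \geq 2$ and $N = n + 1$. It is convenient to give every point a constant
first coordinate, so our instance space is $X = \{1\} \times \moo^n \subseteq
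\reals^N$. A \emph{halfspace} is a function $c(x) = \sgn(w \cdot x)$ on $X$,
where $\sgn(0) = -1$. We write $D$ for a distribution over $X \times \moo$,
$\mu$ for its marginal on $X$, and $\err(h, D) = \Pr_{(x, y) \sim D}[h(x) \neq
y]$. An algorithm for learning halfspaces is \emph{proper} if its output is a
halfspace.

\subsection{Noise Models}

\begin{definition}[Massart and Tsybakov Noise~\citep{MN:2006, Tsybakov:2004}]
We call $D$ a \emph{noisy version} of $c : X \rightarrow \moo$ if $\eta(x) =
\Pr[y \neq c(x) \mid x]$ is at most $1/2$ for all $x$. We write $b(x) = 1 -
2\eta(x)$, so that $\E[y \mid x] = b(x) c(x)$. The noise is
\begin{enumerate}
\item \emph{$\eta$-Massart}, if $\eta(x) \leq \eta$ for all $x$;
\item \emph{$(C, \alpha)$-Tsybakov}, if $\mu(b(x) \leq t) \leq C t^{\alpha}$
for all $t > 0$.
\end{enumerate}
\end{definition}

The learner is told $\eta$, or $C$ and $\alpha$, but not the function $\eta(x)$.
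Let $\opt = \err(c, D)$. For every $h : X \rightarrow \moo$ we have
\begin{align}
\err(h, D) - \opt = \E[b(x) \, \eye(h(x) \neq c(x))] \leq \mu(h \neq c).
\label{eqn:excess}
\end{align}

\subsection{Statistical Queries}

\begin{definition}[Statistical Queries~\citep{Kearns:1998}]
A statistical query consists of a function $\psi : X \times \moo \rightarrow
[-1, 1]$ and a tolerance $\xi > 0$. It may be answered by any number within
$\xi$ of $\E_D[\psi(x, y)]$. An \emph{SQ algorithm} may make such queries and
draw unlabeled examples from $\mu$. Its \emph{complexity} is the larger of its
running time and the reciprocal of its smallest tolerance.
\end{definition}

Note that we use the variant of the model that provides unlabeled examples, both
for our algorithms and for our lower bound. By Hoeffding's inequality, an SQ
algorithm of complexity $Q$ can be simulated from labeled examples in time
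$\poly(Q)$, with an added failure probability of $0.01$.

\subsection{One-sided Approximating Polynomials}

\begin{definition}[\citet{BT:2015, KT:2014}]
A polynomial $p$ is a \emph{positive one-sided $\eps$-approximation} for $c$ if
$p(x) \geq 1 - \eps$ whenever $c(x) = 1$, and $|p(x) + 1| \leq \eps$ whenever
$c(x) = -1$. It is a \emph{negative} one if $-p$ is a positive one for $-c$. The
\emph{weight} of $p$ is the $\ell_1$ norm of its coefficient vector.
\end{definition}

\begin{fact} \label{fact:cheb}
For $d \geq 1$, let $S_d(t) = T_d(1 + 2t)$, where $T_d$ is the Chebyshev
polynomial of degree $d$. Then:
\begin{enumerate}
\item $|S_d(t)| \leq 1$ for $t \in [-1, 0]$.
\item $S_d(t) \geq \max\{1, 2^{d\sqrt{t} - 1}\}$ for $t \in [0, 1]$.
\item $S_d$ has weight at most $6^d$.
\end{enumerate}
\end{fact}
\begin{proof}
The first claim holds because $|T_d| \leq 1$ on $[-1, 1]$. For $z \geq 1$ we
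have $T_d(z) = (r^d + r^{-d})/2$, where $r = z + \sqrt{z^2 - 1}$. If $z = 1 +
2t$ with $t \in [0, 1]$, then $r \geq 1 + 2\sqrt{t} \geq 2^{\sqrt{t}}$, which
gives the second claim. All roots of $S_d$ are real and negative, so its
coefficients are nonnegative, and they sum to $T_d(3) \leq 6^d$.
\end{proof}

\subsection{Additional Notation and Facts}

Logarithms are to base $2$, and $\tilde{O}$, $\tilde{\Omega}$ and
$\tilde{\Theta}$ suppress powers of $\log n$. We write $\|\cdot\|$ for the
Euclidean norm and $\eye_G$ for the indicator of a set $G$. Running times count
arithmetic operations on real numbers, including comparisons and square roots.
Throughout the paper,
\[ \gamma = \frac{1}{10N}. \]

\begin{fact}[see \citet{Muroga:1971}] \label{fact:weights}
Every halfspace can be written as $c(x) = \sgn(w \cdot x)$, where $|w \cdot x|
\geq 1$ for all $x \in X$, and $\|w\|^2 \leq N^{N+1}$.
\end{fact}

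Indeed, one can take a vertex of the polyhedron $\{w : c(x) (w \cdot x) \geq 1
\mbox{ for all } x \in X\}$ and apply Cramer's rule and Hadamard's inequality.
We always represent halfspaces in this way. The next fact is a consequence of
Sauer's lemma.

\begin{fact} \label{fact:count}
As $f$ ranges over an $r$-dimensional linear space of real functions on $X$,
there are at most $2^{Nr}$ distinct sets $\{x \in X : f(x) \geq 0\}$. In
particular, there are at most $2^{N^2}$ halfspaces, and at most $2^{N^3}$ such
sets with $f$ a polynomial of degree at most two.
\end{fact}

\section{Learning Algorithms}
\label{sec:learning}

Our algorithms repeatedly look for evidence that the current hypothesis is
wrong, and use it to make a correction. Section~\ref{sec:certificates} describes
this scheme. Section~\ref{sec:global} shows that one-sided approximations supply
the evidence.

\subsection{A Simple Algorithm Based on Certificates}
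\label{sec:certificates}

Let $R \subseteq X$, $\sigma \in \moo$ and $\theta \in (0, 1]$. A
\emph{$\theta$-certificate} for $(R, \sigma)$ is a function $q : X \rightarrow
[0, 1]$ that vanishes outside $R$ and satisfies $\E_D[\sigma y \, q(x)] \geq
\theta$. A \emph{search procedure} takes $(R, \sigma)$, and either returns a
$\theta$-certificate or gives up. The algorithm in Fig.~\ref{fig:correct} works
with any search procedure.

\begin{figure}[ht]
\begin{center}
\fbox{
\begin{minipage}{0.92\textwidth}
\noindent{\bf Input}: A parameter $\theta$ and a search procedure
\begin{enumerate}
\item Let $F$ be the zero function on $X$.
\item For each $\sigma \in \moo$, run the search procedure on $(R_\sigma,
\sigma)$, where $R_\sigma = \{x : \sgn(F(x)) = -\sigma\}$.
\item If both calls give up, output $h = \sgn(F)$. Otherwise, take a $\sigma$
for which a certificate $q$ was returned, replace $F$ by $F + \sigma \theta q$,
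and go to Step 2.
\end{enumerate}
\end{minipage}
}
\end{center}
\caption{\label{fig:correct} Algorithm: Learning from Certificates}
\end{figure}

\begin{lemma} \label{lem:correct}
The algorithm in Fig.~\ref{fig:correct} halts after at most $4/\theta^2$ calls
to the search procedure.
\end{lemma}
\begin{proof}
We have $\sigma F \leq 0$ on $R_\sigma$, and hence $\E[\sigma q (y - F)] \geq
\theta$. Therefore
\[
\E[(y - F - \sigma \theta q)^2] = \E[(y - F)^2] - 2\theta \, \E[\sigma q (y -
F)] + \theta^2 \E[q^2] \leq \E[(y - F)^2] - \theta^2 .
\]
Since $\E[(y - F)^2]$ starts at $1$, there are at most $1/\theta^2$ updates, and
at most $2(1/\theta^2 + 1)$ calls.
\end{proof}

Each of our certificates will be $\eye_{R_\sigma}$ times an explicit function.
Membership of $x$ in $R_\sigma$ is determined by the sum of the earlier updates
at $x$. So $F(x)$ can be computed in one pass, evaluating each explicit function
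once. We find certificates by an eigenvector computation.

\begin{lemma} \label{lem:spectral}
Let $G \subseteq R$, and let $\Phi : X \rightarrow \reals^m$ satisfy
$\|\Phi(x)\| \leq 1$ for all $x$. Using $m^2$ statistical queries of tolerance
$\theta/m$ and time $\poly(m, 1/\theta)$, one can either return a
$\theta$-certificate for $(R, \sigma)$ or give up. A certificate is returned
whenever some nonzero $v \in \reals^m$ satisfies
\begin{align}
\E_D\left[\sigma y \, \eye_G(x) \, (v \cdot \Phi(x))^2\right] \geq 4\theta
\|v\|^2. \label{eqn:witness}
\end{align}
\end{lemma}
\begin{proof}
Query the entries of $B = \E[\sigma y \, \eye_G \, \Phi \Phi^\top]$ to obtain a
symmetric matrix $\tilde{B}$ within $\theta$ of $B$ in operator norm. Compute a
unit vector $e$ with $e^\top \tilde{B} e \geq \lambda_{\max}(\tilde{B}) -
\theta$. If $e^\top \tilde{B} e \geq 2\theta$, return $q = \eye_G \cdot (e \cdot
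\Phi)^2$, and otherwise give up. A returned $q$ takes values in $[0, 1]$ and has
$\E[\sigma y q] = e^\top B e \geq \theta$. If (\ref{eqn:witness}) holds, then
$\lambda_{\max}(\tilde{B}) \geq 3\theta$, so we do not give up.
\end{proof}

\subsection{From One-Sided Approximations to Optimal Error}
\label{sec:global}

\begin{theorem} \label{thm:global}
Let $\eps \in (0, 1/2]$ and $d, W \geq 1$. Suppose that $c$ has both positive
and negative one-sided $\eps$-approximations of degree at most $d$ and weight at
most $W$. There is an SQ algorithm of complexity $\poly(n^d, W, 1/\eps)$ that,
for any noisy version $D$ of $c$, outputs $h$ with $\err(h, D) \leq \opt +
2\eps$.
\end{theorem}
\begin{proof}
Let $\Phi(x)$ list the $m \leq N^d$ multilinear monomials of degree at most $d$,
each divided by $\sqrt{m}$. Let $\theta = \eps/(32 m W^2)$. Run the algorithm in
Fig.~\ref{fig:correct}, using Lemma~\ref{lem:spectral} with $G = R$ as the
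search procedure.

Consider a call $(R, \sigma)$ with $\E[b \, \eye_R \, \eye(c = \sigma)] \geq
\eps$. Let $p$ be a positive one-sided $\eps$-approximation for $\sigma c$ of
the given degree and weight, and let $\bar{p} = (1 + p)/2$. Then $\bar{p} \geq
1/2$ where $c = \sigma$, and $|\bar{p}| \leq \eps/2$ elsewhere. Since
$\E[\sigma y \mid x] = b(x) \geq 0$ where $c = \sigma$, we get
\[
\E[\sigma y \, \eye_R \, \bar{p}^2] \geq \eps/4 - \eps^2/4 \geq \eps/8.
\]
Also $\bar{p} = v \cdot \Phi$ for some $v$ with $\|v\|^2 \leq m W^2$. Thus
(\ref{eqn:witness}) holds and the call does not give up. The last two calls do
give up, so by (\ref{eqn:excess}) the excess error of the output is less than
$2\eps$.
\end{proof}

\section{Local One-sided Approximations for Halfspaces}
\label{sec:local}

In this section we show that every halfspace has a useful one-sided
approximation after a restriction to a small region and a change of coordinates.
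For a positive definite matrix $M$ with Cholesky factorization $M = L L^\top$,
define the unit vectors
\[
\hat{x} = \frac{L^{-1} x}{\|L^{-1} x\|}, \qquad u = \frac{L^\top w}{\|L^\top
w\|}, \qquad \Phi_{M, d}(x) = \frac{(1, \hat{x}, \hat{x}^{\otimes 2}, \ldots,
\hat{x}^{\otimes d})}{\sqrt{d + 1}}.
\]
The last of these has at most $N^{d+1}$ coordinates. The \emph{margin} of $x$
with respect to $M$ and $c(x) = \sgn(w \cdot x)$ is
\begin{align}
u \cdot \hat{x} = \frac{w \cdot x}{\sqrt{(w^\top M w)(x^\top M^{-1} x)}} \in
[-1, 1]. \label{eqn:margin}
\end{align}
Its sign is $c(x)$. For an integer $k \geq 1$ and $\eps \in (0, 1/2]$, let
\begin{align}
\tau = \frac{\eps}{4k} \, (k + 1)^{-n/k}. \label{eqn:tau}
\end{align}

\begin{theorem} \label{thm:local}
There is an algorithm that takes $k$, $\eps$, $\delta \in (0, 1/2]$, unlabeled
examples from $\mu$, and a membership test for a set $R \subseteq X$. It runs in
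time $\poly(n, (4/\eps)^k, 1/\tau, \log(1/\delta))$ and outputs a list of pairs
$(G, M)$, where $G$ is the subset of $R$ satisfying a linear inequality and $M$
is positive definite.

Let $c$ be any halfspace with $\mu(R \cap c^{-1}(1)) \geq \eps$. With
probability at least $1 - \delta$, there are a pair $(G, M)$ in the list and a
set $G' \subseteq G \cap c^{-1}(1)$ with the following properties:
\begin{enumerate}
\item $\mu(G') \geq \frac{\gamma}{4} \max\{\mu(G), \tau\}$.
\item For every $d \geq 1$ there is a vector $v$ with $\|v\|^2 \leq 72^d$, such
that $p = v \cdot \Phi_{M, d}$ satisfies $|p| \leq 1$ on $c^{-1}(-1)$, $p \geq
1$ on $c^{-1}(1)$, and $p \geq 2^{d \sqrt{\gamma} - 1}$ on $G'$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. Both hold for any distribution $\nu$ on $X$, and we
will apply them to an empirical distribution.

\subsection{Finding a Deep Point}

Call a vector $s \in \reals^N$ \emph{deep} (with respect to $\nu$, $R$ and
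$\tau$) if
\[
\nu(\{x \in R : a \cdot x \geq 0\}) \geq \tau \quad \mbox{for every } a \in
\reals^N \mbox{ with } a \cdot s \geq 0.
\]
This is a homogeneous form of Tukey depth. A single random point is typically
not deep, since a halfspace can cut it off from the rest of the cube. Sums of a
few points behave differently, because there are not many possible sums. A
\emph{subsum} of $x_1, \ldots, x_k$ is a vector $\sum_{i \in I} x_i$ with $I
\neq \emptyset$.

\begin{lemma} \label{lem:deep}
Let $H \subseteq R$ satisfy $\nu(H) \geq \eps/2$, and draw $x_1, \ldots, x_k$
independently from $\nu$. With probability at least $\frac{1}{2} (\eps/2)^k$,
all $k$ points lie in $H$ and one of their subsums is deep.
\end{lemma}
\begin{proof}
For each $s \in \mathbb{Z}^N$ that is not deep, fix $a_s$ such that $a_s \cdot s
\geq 0$ and the set $U(s) = \{x \in R : a_s \cdot x \geq 0\}$ has $\nu(U(s)) <
\tau$. For deep $s$, let $U(s) = \emptyset$. If a nonempty collection of points
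of $R$ has a sum $s$ that is not deep, then one of these points lies in $U(s)$,
as otherwise $a_s \cdot s < 0$.

Call a tuple \emph{bad} if all its points lie in $R$ and none of its subsums is
deep. Let $s$ be the sum of a bad tuple. Applying the observation above, and
removing one point at a time, we find a permutation $\pi$ such that
\begin{align}
x_{\pi(i)} \in U\left(s - x_{\pi(1)} - \cdots - x_{\pi(i-1)}\right) \quad
\mbox{for } i = 1, \ldots, k. \label{eqn:peel}
\end{align}
Now fix any $s \in \mathbb{Z}^N$ and any $\pi$, and reveal a random tuple in the
order $\pi$. At each step the set in (\ref{eqn:peel}) is already determined, and
has mass at most $\tau$. So (\ref{eqn:peel}) holds with probability at most
$\tau^k$. A sum of $k$ points of $X$ takes at most $(k + 1)^n$ values. By a
union bound and (\ref{eqn:tau}),
\[
\Pr[\mbox{the tuple is bad}] \leq (k + 1)^n \, k! \, \tau^k \leq (\eps/4)^k.
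\]
All $k$ points lie in $H$ with probability at least $(\eps/2)^k$, and the lemma
follows.
\end{proof}

\subsection{From Depth to Margin}

A deep vector $s$ lets us reweight the distribution so that its mean points
nearly in the direction of $s$. If $w \cdot s \geq 0$, the negative margins then
cannot much outweigh the positive ones. So either some positive margins are
large, or almost all margins are small. In the second case, a change of
coordinates makes progress. The procedure is given in Fig.~\ref{fig:rescale}. It
does not depend on $w$.

\begin{figure}[ht]
\begin{center}
\fbox{
\begin{minipage}{0.92\textwidth}
\noindent{\bf Input}: A distribution $\nu$ on $X$, a set $R$, and a nonzero
vector $s \in \reals^N$ \smallskip

Let $J = \gamma^{-2}$, $K = 20 N^3$ and $M_0 = I$. For $t = 0, \ldots, K - 1$:
\begin{enumerate}
\item Write $M_t = L L^\top$ and define $\hat{x}$ accordingly. Let $\Lambda =
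\{\lambda L^{-1} s : \lambda \geq 0\}$, let $\Pi$ be the Euclidean projection
onto this ray, and let $z_0 = 0$.
\item For $j = 1, \ldots, J$:
\begin{enumerate}
\item Let $a_j = \Pi(z_{j-1}) - z_{j-1}$ and $G_j = \{x \in R : a_j \cdot
\hat{x} \geq 0\}$.
\item If $\nu(G_j) < \tau$, halt. Otherwise add $(G_j, M_t)$ to the output list.
\item Let $g_j = \E_\nu[\hat{x} \mid G_j]$ and $z_j = z_{j-1} + g_j$.
\end{enumerate}
\item Let $\rho = \frac{1}{J} \sum_{j} \nu(\cdot \mid G_j)$ and $\Sigma =
\E_\rho[\hat{x} \hat{x}^\top]$. Set $M_{t+1} = L (I + \Sigma) L^\top$.
\end{enumerate}
\end{minipage}
}
\end{center}
\caption{\label{fig:rescale} Algorithm: Rescaling Around a Deep Point}
\end{figure}

\begin{lemma} \label{lem:rescale}
Let $s$ be nonzero and deep, and let $w$ be as in Fact~\ref{fact:weights}, with
$w \cdot s \geq 0$. Then the algorithm in Fig.~\ref{fig:rescale} outputs a pair
$(G, M)$ such that $\nu(G) \geq \tau$ and $\nu(u \cdot \hat{x} \geq \gamma \mid
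G) \geq \gamma$, where margins are taken with respect to $M$.
\end{lemma}
\begin{proof}
\textbf{The Inner Loop.}
Fix $t$. As $\Pi$ is the projection onto the ray through $L^{-1} s$, we have
$a_j \cdot L^{-1} s \geq 0$. The set $G_j$ is cut out of $R$ by the inequality
$(L^{-\top} a_j) \cdot x \geq 0$, which $s$ therefore satisfies. Since $s$ is
deep, $\nu(G_j) \geq \tau$, and the algorithm never halts early.

By the definition of $G_j$ we have $a_j \cdot g_j \geq 0$, and clearly $\|g_j\|
\leq 1$. Hence
\[
\dist(z_j, \Lambda)^2 \leq \|z_j - \Pi(z_{j-1})\|^2 = \|g_j - a_j\|^2 \leq
\dist(z_{j-1}, \Lambda)^2 + 1.
\]
It follows that $\E_\rho[\hat{x}] = z_J / J$ is within $J^{-1/2} = \gamma$ of
$\Lambda$. The unit vector $u$ has nonnegative inner product with every point of
$\Lambda$, because $(L^\top w) \cdot (L^{-1} s) = w \cdot s$. Thus
\begin{align}
\E_\rho[u \cdot \hat{x}] \geq -\gamma. \label{eqn:balanced}
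\end{align}

\noindent \textbf{The Outer Loop.}
Suppose that no output pair has the required property. Then in every round,
$\rho(u \cdot \hat{x} \geq \gamma) < \gamma$, so $\E_\rho[\max\{u \cdot \hat{x},
0\}] \leq 2\gamma$. Together with (\ref{eqn:balanced}), this gives
\[
u^\top \Sigma u = \E_\rho[(u \cdot \hat{x})^2] \leq \E_\rho |u \cdot \hat{x}| =
2 \, \E_\rho[\max\{u \cdot \hat{x}, 0\}] - \E_\rho[u \cdot \hat{x}] \leq 5\gamma
= \frac{1}{2N}.
\]
Since $w^\top M_{t+1} w = (1 + u^\top \Sigma u) \, w^\top M_t w$, we conclude
that for all $t \leq K$,
\begin{align}
w^\top M_t w \leq \|w\|^2 e^{K/(2N)} \leq N^{N+1} \, 2^{15 N^2}.
\label{eqn:slow}
\end{align}

This controls the trace of $M_K$. The update can be written as $M_{t+1} = M_t +
\E_\rho[x x^\top / (x^\top M_t^{-1} x)]$. For $x \in X$ we have $\|x\|^2 = N$
and $1 \leq (w \cdot x)^2 \leq (w^\top M_t w)(x^\top M_t^{-1} x)$. Hence $\tr
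M_{t+1} \leq \tr M_t + N \, w^\top M_t w$, and (\ref{eqn:slow}) yields
\[
\frac{\tr M_K}{N} \leq 1 + K N^{N+1} \, 2^{15 N^2} \leq 21 \, N^{N+4} \,
2^{15 N^2} < 2^{20 N^2}.
\]
On the other hand, $\Sigma$ is positive semidefinite with trace $1$, so $\det(I
+ \Sigma) \geq 2$ and $\det M_K \geq 2^K$. By the AM--GM inequality, $(\tr
M_K)/N \geq 2^{K/N} = 2^{20 N^2}$. This is a contradiction.
\end{proof}

\subsection{Constructing the Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Description of Algorithm.}
Draw $O((N^3 + \log(1/\delta))/(\gamma \tau)^2)$ unlabeled examples, and let
$\nu$ be their empirical distribution. Draw $\lceil 2 (2/\eps)^k \ln(2/\delta)
\rceil$ independent $k$-tuples from $\nu$. Run the algorithm in
Fig.~\ref{fig:rescale} on every subsum of every tuple, and output all the
resulting pairs. Subsums are nonzero, as their first coordinate is positive.
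Each tuple has fewer than $2^k$ subsums, so the running time is as claimed.
\smallskip

\noindent \textbf{Generalization.}
Consider all sets obtained by intersecting $R$ with at most three sets of the
form $\{f \geq 0\}$, where $f$ has degree at most two. By Fact~\ref{fact:count}
there are at most $2^{3N^3}$ of them. By Hoeffding's inequality, with
probability at least $1 - \delta/2$, the measures $\mu$ and $\nu$ differ by at
most $\gamma\tau/2$ on each. Assume that this holds.

In particular, $H = R \cap c^{-1}(1)$ has $\nu(H) \geq \eps/2$. By
Lemma~\ref{lem:deep}, with probability at least $1 - \delta/2$, some tuple lies
in $H$ and has a deep subsum $s$. This subsum has $w \cdot s > 0$. Let $(G, M)$
be the pair given by Lemma~\ref{lem:rescale}, and let $G' = \{x \in G : u \cdot
\hat{x} \geq \gamma\}$. By (\ref{eqn:margin}), $G'$ is cut out of $G$ by the
inequalities $w \cdot x \geq 0$ and $(w \cdot x)^2 \geq \gamma^2 (w^\top M w)
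(x^\top M^{-1} x)$. So both $G$ and $G'$ are among the sets above. Since $\nu(G)
\geq \tau$,
\[
\mu(G') \geq \gamma \nu(G) - \gamma\tau/2 \geq \gamma \nu(G)/2 \qquad
\mbox{and} \qquad \max\{\mu(G), \tau\} \leq 2\nu(G).
\]
This proves the first property. \smallskip

\noindent \textbf{The Polynomial.}
Let $p(x) = S_d(u \cdot \hat{x})$. The bounds on the values of $p$ follow from
Fact~\ref{fact:cheb} and (\ref{eqn:margin}). Write $S_d(t) = \sum_i \lambda_i
t^i$. Then $p = v \cdot \Phi_{M, d}$ for $v = \sqrt{d + 1} \, (\lambda_i
u^{\otimes i})_{i=0}^d$, and $\|v\|^2 \leq (d + 1) \, 36^d \leq 72^d$.
\end{proof}

\section{Learning Halfspaces with Massart and Tsybakov Noise}
\label{sec:tradeoff}

The parameter $k$ governs a tradeoff. A larger $k$ makes the guess in
Lemma~\ref{lem:deep} less likely to succeed, but produces larger regions. We
state the result for general $k$, and then choose $k$ for each noise model.

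\begin{theorem} \label{thm:main}
Let $k \geq 1$, $\eps \in (0, 1/2]$ and $\beta \in (0, 1]$. Let $\tau$ be as in
(\ref{eqn:tau}), and let $d = \lceil \gamma^{-1/2} \log(4/(\beta\gamma))
\rceil$. There is an SQ algorithm with the following properties:
\begin{enumerate}
\item If $D$ is a noisy version of a halfspace $c$, and $\mu(b(x) < \beta) \leq
\gamma\tau/8$, then with probability at least $0.99$ the output $h$ satisfies
$\mu(h \neq c) \leq 2\eps$.
\item Its complexity, and the time needed to evaluate $h$, are polynomial in
$(4/\eps)^k$, $(k + 1)^{n/k}$ and $N^d$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Description of Algorithm.}
Let $\theta = \tau \, 72^{-d}/4$ and $\delta = \theta^2/400$. We run the
algorithm in Fig.~\ref{fig:correct} with the following search procedure. Given
$(R, \sigma)$, run the algorithm of Theorem~\ref{thm:local} on $R$, with fresh
unlabeled examples. For every pair $(G, M)$ in the list, apply
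Lemma~\ref{lem:spectral} to $G$ and $\Phi_{M, d}$. Return any certificate that
is found, and give up if there is none. The bound on the complexity follows from
Lemmas~\ref{lem:correct} and~\ref{lem:spectral} and Theorem~\ref{thm:local}.
\smallskip

\noindent \textbf{Correctness.}
Consider a call with $\mu(R \cap c^{-1}(\sigma)) \geq \eps$. We apply
Theorem~\ref{thm:local} to the halfspace $\sigma c$. With probability at least
$1 - \delta$ we obtain $G$, $M$, $G'$ and $p = v \cdot \Phi_{M, d}$ as described
there. Let $\kappa = \max\{\mu(G), \tau\}$. We split $\E[\sigma y \, \eye_G \,
p^2]$ into three parts.
\begin{itemize}
\item Points of $G$ with $c(x) = -\sigma$ have $p^2 \leq 1$. They contribute at
least $-\kappa$.
\item Points of $G'$ with $b(x) \geq \beta$ have total mass at least
$\gamma\kappa/4 - \gamma\tau/8 \geq \gamma\kappa/8$. By the choice of $d$, they
have $p \geq 2/(\beta\gamma)$. They contribute at least $\kappa/(2\beta\gamma)
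\geq 2\kappa$.
\item All other points of $G$ have $c(x) = \sigma$. Their contribution is
nonnegative, however large $p$ is on them.
\end{itemize}
The total is at least $\kappa \geq \tau \geq 4\theta \|v\|^2$. So
(\ref{eqn:witness}) holds, and the call does not give up.

There are at most $4/\theta^2$ calls. Hence, with probability at least $0.99$,
every call that gives up has $\mu(R \cap c^{-1}(\sigma)) < \eps$. Applying this
to the last two calls gives $\mu(h \neq c) < 2\eps$.
\end{proof}

Since high accuracy is cheap, the algorithm is easily made proper.

\begin{lemma} \label{lem:proper}
Let $m = \lceil (N^2 + 5)/\eps \rceil$, and suppose that $\mu(h \neq c) \leq
1/(100m)$ for a halfspace $c$. From $m$ unlabeled examples and the values of $h$
on them, one can compute in time $\poly(n, 1/\eps)$ a halfspace $h'$ that
satisfies $\mu(h' \neq c) \leq \eps$ with probability at least $0.98$.
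\end{lemma}
\begin{proof}
Use linear programming to look for a halfspace that agrees with $h$ on the
examples. With probability at least $0.99$, $h$ agrees with $c$ on all of them,
so such a halfspace exists. By Fact~\ref{fact:count}, the probability that some
halfspace $h'$ with $\mu(h' \neq c) > \eps$ agrees with $c$ on all the examples
is at most $2^{N^2} e^{-\eps m} \leq 0.01$.
\end{proof}

\begin{corollary} \label{cor:massart}
Let $\eps \in (0, 1/2]$ and $\eta < 1/2$. Under any distribution with
$\eta$-Massart noise, halfspaces can be properly learned to error $\opt + \eps$,
with probability at least $0.97$, by an SQ algorithm of complexity
\[
\poly(1/\eps) \cdot \exp\left(O\left(\sqrt{n \log n \log(1/\eps)} + \sqrt{n}
\, \log n \, \log \frac{n}{1 - 2\eta}\right)\right).
\]
In fact, the output differs from the target on a set of mass at most $\eps$.
\end{corollary}
\begin{proof}
Let $\eps_0 = 1/(200m)$, with $m$ as in Lemma~\ref{lem:proper}. Apply
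Theorem~\ref{thm:main} with accuracy $\eps_0$, with $\beta = 1 - 2\eta$, and
with $k = \lceil \sqrt{n \log n / \log(1/\eps_0)} \rceil$. The condition on the
noise holds because $b(x) \geq \beta$ everywhere. Both $k \log(4/\eps_0)$ and
$(n/k) \log(k + 1)$ are $O(\sqrt{n \log n \log(1/\eps_0)} + \log(1/\eps_0))$.
Moreover, $\log(1/\eps_0) = \log(1/\eps) + O(\log n)$ and $d = O(\sqrt{n}
\log(n/\beta))$. Now apply Lemma~\ref{lem:proper} and (\ref{eqn:excess}).
\end{proof}

Under Tsybakov noise, the labels in a small region may be very nearly unbiased.
We therefore use larger regions.

\begin{corollary} \label{cor:tsybakov}
Fix constants $C \geq 1$ and $\alpha > 0$. Under any distribution with $(C,
\alpha)$-Tsybakov noise, halfspaces can be properly learned to error $\opt +
\eps$, with probability at least $0.97$, by an SQ algorithm of complexity
$\exp(O(n^{3/4} \log n \log(n/\eps)))$.
\end{corollary}
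\begin{proof}
Argue as in Corollary~\ref{cor:massart}, now with $k = \lceil n^{3/4} \rceil$
and $\beta = (\gamma\tau/(8C))^{1/\alpha}$. Then $\mu(b(x) < \beta) \leq
\gamma\tau/8$, as required. Both $\log(1/\tau)$ and $\log(1/\beta)$ are
$O(n^{1/4} \log n + \log(1/\eps))$. So $k \log(4/\eps_0)$, $(n/k) \log(k + 1)$
and $d \log N$ are all $O(n^{3/4} \log n \log(n/\eps))$.
\end{proof}

\section{Limitations of Statistical Query Algorithms}
\label{sec:lower}

One may ask whether a different approach could bring the running time of
Corollary~\ref{cor:massart} down to quasi-polynomial. For SQ algorithms it
cannot, and the dependence on both $n$ and $\eps$ is essentially optimal.

\begin{theorem} \label{thm:lower}
Fix $\eta \in (0, 1/2)$. Let $n$ be sufficiently large, and let $2^{-n} \leq
\eps \leq n^{-1/3}$. There are a distribution $\mu$ on $X$ and a number
\[ Q = 2^{\Omega\left(\sqrt{n \log(1/\eps) / \log n}\right)} \]
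such that the following holds. Consider any SQ algorithm that makes at most $Q$
queries, each of tolerance at least $1/Q$. It may know $\mu$ and run for any
amount of time. Then there are a halfspace, a version $D$ of it with marginal
$\mu$ and $\eta$-Massart noise, and a valid way of answering queries, for which
the output satisfies $\err(h, D) > \opt + \eps$ with probability $1 - o(1)$.
\end{theorem}

The target will check that several linear forms vanish, while the label checks
that a random combination of them vanishes modulo a random prime. The second
test rarely errs on any given point, but it is nearly uncorrelated with any
fixed query.

\begin{proof}
\textbf{The Targets.}
Set
\[
k = \left\lfloor \frac{3 \log(1/\eps)}{\log n} \right\rfloor, \qquad \ell =
\left\lfloor \sqrt{n/k} \right\rfloor, \qquad m = k\ell, \qquad A = \lceil
\log^2 n \rceil, \qquad Q = 2^{m/5}.
\]
We have $1 \leq k \leq 3n/\log n$ and $m \geq \sqrt{nk}/2$, so $Q$ is as large
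as claimed.

Let $z = (z^{(1)}, \ldots, z^{(k)})$ be uniform on $(\{0, 1\}^\ell)^k$. Encode
$z$ as the point $x \in X$ that has the coordinates $2 z^{(j)}_i z^{(j)}_{i'} -
1$, for $j \leq k$ and $i, i' \leq \ell$, and whose other coordinates equal $1$.
This is possible as $k\ell^2 \leq n$. Let $\mu$ be the distribution of $x$. The
encoding is injective, so we identify $x$ with $z$.

Let $a = (a^{(1)}, \ldots, a^{(k)})$ be in $(\{-A, \ldots, A\}^\ell)^k$. Let
$\omega_j$ be a most likely value of $a^{(j)} \cdot z^{(j)}$, and put $t_j(z) =
a^{(j)} \cdot z^{(j)} - \omega_j$. The target is
\[ c_a = \sgn\Big(1 - 2 \sum_{j=1}^k t_j(z)^2\Big). \]
Each $t_j^2$ is a linear function of $x$, so $c_a$ is a halfspace. It is
positive exactly on $H_a = \{t_1 = \cdots = t_k = 0\}$.

The standard deviation of $a^{(j)} \cdot z^{(j)}$ is at most $A\sqrt{\ell}/2$.
By Chebyshev's inequality, some $3A\sqrt{\ell}$ integers or fewer carry at least
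$3/4$ of its probability. Hence $\mu(H_a) \geq (4A\sqrt{\ell})^{-k}$. For large
$n$ we have $4A\sqrt{\ell} \leq 4A n^{1/4} \leq n^{1/3}/3$. We also have
$8A\sqrt{\ell} \leq 2^{\ell/5}$, because $\ell \geq \lfloor \sqrt{(\log n)/3}
\rfloor$. Since $\eps \leq n^{-k/3}$, it follows that
\begin{align}
\mu(H_a) \geq 3\eps \qquad \mbox{and} \qquad \mu(H_a) \geq 2/Q.
\label{eqn:mass}
\end{align}

\noindent \textbf{The Noise.}
Let $\mathcal{P}$ be the set of primes in $(A/2, A]$. By the prime number
theorem, $|\mathcal{P}| = \Theta(\log^2 n / \log\log n)$. Draw $P$ uniformly
from $\mathcal{P}$, and then $r_1, \ldots, r_k$ independently and uniformly from
$\{1, \ldots, P - 1\}$. Define
\[
g_a(z) = \Pr_{P, r}\Big[\sum_{j} r_j t_j(z) \equiv 0 \pmod{P}\Big].
\]
Let $D_a$ be the distribution with marginal $\mu$ in which $y = 1$ with
probability $g_a(z)$.

On $H_a$ we have $g_a = 1$, so there is no noise. Outside $H_a$, some $t_j(z)$
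is nonzero. As $|t_j(z)| \leq A\ell \leq n$, at most $\log n$ primes divide it.
For any other $P$, and any values of the other multipliers, at most one value of
$r_j$ satisfies the congruence. Thus
\[
g_a(z) \leq \frac{\log n}{|\mathcal{P}|} + \frac{1}{A/2 - 1} \leq \eta
\]
for large $n$. So $D_a$ is a version of $c_a$ with $\eta$-Massart noise.
\smallskip

\noindent \textbf{A Single Query.}
Let $\bar{g} = \E_P[1/P] \leq 1/2$. For a function $\phi$ of $z$ with values in
$[-1, 1]$, let $\Delta_a(\phi) = \E_z[\phi(z)(g_a(z) - \bar{g})]$. We claim
that, for uniformly random $a$,
\begin{align}
\E_a[\Delta_a(\phi)^2] \leq (5/8)^m. \label{eqn:variance}
\end{align}
Write $e_P(t) = \exp(2\pi \mathrm{i} t/P)$. Then
\[
g_a(z) - \bar{g} = \E_{P, r}\Big[\frac{1}{P} \sum_{f=1}^{P-1} e_P\Big(f \sum_j
r_j t_j(z)\Big)\Big].
\]
By the triangle inequality in $L_2$, it suffices to bound the term for one fixed
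choice of $P$, $r$ and $f$. The shifts $\omega_j$ contribute only a factor of
modulus one that does not depend on $z$. So, with $z'$ an independent copy of
$z$, the quantity to be bounded is
\[
\E_a \Big| \E_z \, \phi(z) \, e_P\Big(f \sum_j r_j \, a^{(j)} \cdot
z^{(j)}\Big) \Big|^2 \leq \E_{z, z'} \prod_{j=1}^k \prod_{i=1}^\ell \Big| \E_a
\, e_P\Big(f r_j \, a^{(j)}_i \big(z^{(j)}_i - z'^{(j)}_i\big)\Big) \Big|.
\]
A factor equals $1$ if $z^{(j)}_i = z'^{(j)}_i$. Otherwise, since $f r_j
\not\equiv 0 \pmod{P}$, summing a geometric series bounds it by
\[
\frac{1}{(2A + 1) \sin(\pi/P)} \leq \frac{P}{2(2A + 1)} \leq \frac{1}{4}.
\]
The $m$ factors are independent, and each has mean at most $\frac{1}{2} +
\frac{1}{8}$. This proves (\ref{eqn:variance}). \smallskip

\noindent \textbf{The Algorithm Fails.}
Let $D_0$ have marginal $\mu$ and an independent label that equals $1$ with
probability $\bar{g}$. For any query $\psi$ we have
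\[
\E_{D_a}[\psi] - \E_{D_0}[\psi] = 2\Delta_a(\phi), \qquad \mbox{where } \phi =
\frac{\psi(\cdot, 1) - \psi(\cdot, -1)}{2}.
\]
The oracle for $D_a$ answers $\E_{D_0}[\psi]$ whenever this is valid, and
answers exactly otherwise.

Fix the algorithm's random bits and unlabeled examples, whose distribution does
not depend on $a$. Run it with the answers $\E_{D_0}[\psi]$. This produces at
most $Q$ queries and a hypothesis $h$, none of which depends on $a$. Consider
the functions $\phi$ associated with these queries, together with $\phi_h =
\eye(h = 1)$. By (\ref{eqn:variance}) and Markov's inequality, all of them
satisfy $|2\Delta_a(\phi)| \leq 1/Q$, except with probability
\[
(Q + 1) \cdot 4Q^2 \cdot (5/8)^m \leq 8 \left(2^{3/5} \cdot 5/8\right)^m = o(1)
\]
over $a$. When they do, the algorithm outputs the same $h$ on $D_a$.

For any hypothesis, $\err(h, D_a) = \E[g_a] - \E[(2g_a - 1)\phi_h]$. In
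particular, $\opt = \E[g_a] - \mu(H_a)$. Using $\bar{g} \leq 1/2$ and
(\ref{eqn:mass}), we obtain
\[
\err(h, D_a) - \opt = \mu(H_a) + (1 - 2\bar{g}) \, \E[\phi_h] -
2\Delta_a(\phi_h) \geq \mu(H_a) - 1/Q > \eps.
\]
Averaging over the algorithm's randomness gives a single $a$ for which it fails
with probability $1 - o(1)$.
\end{proof}

\begin{corollary}
Fix $\eta \in (0, 1/2)$, and let $2^{-n} \leq \eps \leq n^{-1/3}$. The SQ
complexity of distribution-independent learning of halfspaces over $\moo^n$ to
error $\opt + \eps$, under $\eta$-Massart noise, is $2^{\tilde{\Theta}(\sqrt{n
\log(1/\eps)})}$. This holds for both proper and improper learning.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The upper bound is
Corollary~\ref{cor:massart}, since $\log(1/\eps) \leq \sqrt{n \log(1/\eps)}$ in
this range.
\end{proof}

\section{Discussion}
\label{sec:discussion}

One-sided approximations were introduced into learning algorithms to handle
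labels that are perfectly trustworthy on one side. We have seen that it is
enough for the labels to be correct on average at each point. Combined with a
way of locating regions with a positive margin, this determines the SQ
complexity of optimal learning under Massart noise, up to logarithmic factors in
the exponent, for $2^{-n} \leq \eps \leq n^{-1/3}$.

Three questions are not answered by our work. First, Lemma~\ref{lem:deep} counts
the possible sums of $k$ points, and this is where we rely on the instance space
being discrete. Does Corollary~\ref{cor:massart} hold for points of $\reals^n$
given with unbounded precision? Second, our lower bound hides a positive region
of small mass, so it says nothing about constant $\eps$. Is there a
quasi-polynomial algorithm in that case? Third, for Tsybakov noise our exponent
is $n^{3/4}$, while the lower bound inherited from Massart noise is $n^{1/2}$.
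Which, if either, is correct?

\end{document}
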